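# Failure of Wilks' Theorem for Testing Symmetry in Matrix-Variate Skew-t Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the null behavior of the likelihood ratio test of symmetry in matrix-variate skew-t regression with $p\ge2$ outcomes and irregular visits, with all nuisance parameters estimated. The $\chi^2_p$ limit holds if and only if the degrees of freedom satisfy $\nu\ge2$. For $\nu<2$, the skewness is estimated at rate $N^{1/\nu}$ and the limit is the maximum of a concave Poisson series. We obtain the exact tail asymptotics of this limit and find a second transition at $\nu=p-1$. At and above it, the tail exceeds the chi-square tail by a polynomial factor. Below it, the exponent itself changes: $e^{-x/2}$ becomes $e^{-\kappa x/2}$, where $\kappa=\{2\nu+(m-1)p\}/(\nu+mp-1)<1$ and $m$ is the smallest number of visits. A sign-flip test is shown to have the correct asymptotic level for every $\nu>0$.

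**Keywords:** Heavy Tail, Infinite Fisher Information, Likelihood Ratio, Matrix-Variate Distribution, Skewness

## 1 Introduction

The matrix-variate skew-t (MVST) distribution (Gallaugher and McNicholas, 2017) describes asymmetric, heavy-tailed data arranged by visit and outcome. Liu, Srivastava and Bandyopadhyay (2025) use it in a regression model for irregular longitudinal records, called REGMVST. Applying it to two periodontal biomarkers, they find a small but significant skewness.

However, their information matrices are derived for $\nu>4$, while their fit has $\hat\nu=1.069$. When $\nu\le2$, the Fisher information for skewness is infinite at symmetry. This alone does not settle how the likelihood ratio behaves. If the latent mixing weights were observed and the other parameters known, the statistic would be exactly $\chi^2_p$ for every $\nu$. We ask what its law is for the data actually observed.

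We make three contributions.

1. We find the null limits of the skewness estimator and of the likelihood ratio for every $\nu>0$ (Theorem 1).
2. We find the exact tail asymptotics of the limit for every $\nu<2$ and $p\ge2$ (Theorem 2). At small nominal levels, the chi-square test rejects too often by an unbounded factor.
3. We prove that a sign-flip calibration is valid on both sides of $\nu=2$ (Proposition 4).

Tests for skewness in generalized hyperbolic families were developed by Mencía and Sentana (2012), for finite-variance innovations, and by Galea, Vilca and Zeller (2021). Hallin and Ley (2012) study the opposite difficulty in skew-symmetric families, where singular information slows estimation. Closest to our problem are two papers on infinite information. Battey, McCullagh and Xiang (2024) obtain a non-chi-square conditional limit for a scalar mixing proportion at its boundary. Kozubowski, Sarantsev and Spiker (2026) obtain faster than root-$N$ rates in a variance-mean mixture whose mixing variable is observed. Here the parameter is an interior vector, the weights are latent, and the second transition comes from the unknown direction of the skewness. We know of no earlier version of Theorem 1(b)–(c) or Theorem 2, even for one visit per subject.

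Our tools have a longer history. Poisson limit experiments are treated by Janssen and Mason (1990), and we handle concave criteria with infinite variance as in Davis, Knight and Liu (1992). The tail calculation adapts the change of measure of Siegmund and Yakir (2000) and the nonlinear renewal argument of Lai and Siegmund (1977). The test in Proposition 4 is that of Hemerik, Goeman and Finos (2020), whose theory is for asymptotically normal scores.

Section 2 sets up the model and Section 3 states the results. Section 4 relates them to the periodontal data, and Section 5 concludes. Proofs are in the Appendix.

## 2 Statistical Model

### 2.1 The MVST Distribution

An $n\times p$ MVST error matrix has the form
$$E=W\mathbf 1_na^\top+\sqrt W\,\Sigma^{1/2}\mathbf Z\,\Psi^{1/2},\qquad W\sim\text{Inverse-Gamma}(\nu/2,\nu/2),$$
where $\mathbf Z$ has independent standard normal entries and is independent of $W$. We measure skewness by $b=\Psi^{-1/2}a\in\mathbb R^p$, and assume $p\ge2$ throughout.

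The density involves the Bessel function $K_\lambda$. For $k>1/2$ and $s\ge0$, define
$$J_k(s)=\frac1{\Gamma(2k+1)}\int_0^\infty e^{-t}t^k(t+2s)^k\,dt,\qquad g_k(s)=s-\log J_k(s).$$
Let $\lambda=k+1/2$ and let $\gamma$ be Gamma$(\lambda,1)$. Two standard integrals for $K_\lambda$ (Olver et al., 2010, 10.32.8 and 10.32.10) give
$$e^{-g_k(s)}=\frac{2^{1-\lambda}s^\lambda K_\lambda(s)}{\Gamma(\lambda)}=\mathbb E\,e^{-s^2/(4\gamma)}.\tag{1}$$
For $n$ visits the relevant index is $k_n=(\nu+np-1)/2$. We drop the subscript when it is the index of the subject or point concerned.

### 2.2 Regression Model

Subject $i=1,\dots,N$ has $n_i$ visits and response $Y_i=X_i\beta+E_i$, with independent MVST errors. The row correlation $\Sigma_i$ has the damped exponential entries $\rho_1^{|t_{ij}-t_{il}|^{\rho_2}}$, where $t_{ij}$ are the visit times. The nuisance parameter is $\eta=(\beta,\Psi,\rho_1,\rho_2,\nu)$. Put
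$$\tau_i^2=\mathbf 1^\top\Sigma_i^{-1}\mathbf 1,\qquad U_i=\Psi^{-1/2}(Y_i-X_i\beta)^\top\Sigma_i^{-1}\mathbf 1,$$
$$\delta_i=\|\Sigma_i^{-1/2}(Y_i-X_i\beta)\Psi^{-1/2}\|_F^2,\qquad R_i=\tau_i\sqrt{\nu+\delta_i}.$$

Given $W_i$, the likelihood ratio of $b$ against $0$ is $\exp(b^\top U_i-W_i\tau_i^2|b|^2/2)$. When $b=0$, the law of $W_i$ given $Y_i$ is that of $(\nu+\delta_i)/(2\gamma)$. By (1), the log-likelihood therefore satisfies
$$\ell_N(\eta,b)-\ell_N(\eta,0)=b^\top S_N(\eta)-G_N(\eta,|b|),\tag{2}$$
where $S_N=\sum_iU_i$ and $G_N(\eta,r)=\sum_ig(rR_i)$. This is a concave function of $b$, by Lemma 5 in Appendix A.

## 3 Maximum Likelihood Estimation

The true parameter is $(\eta_0,0)$. We make two assumptions.

- **A1.** The designs $(n_i,X_i,t_i)$ are i.i.d. and bounded. The gaps between a subject's visits are bounded away from zero.
- **A2.** The likelihood is maximized over a product of compact sets for $\eta$ and $b$, with $(\eta_0,0)$ in its interior. On this set $\Psi\succ0$, $\nu>0$ and $0<\rho_1,\rho_2<1$. The symmetric model $b=0$ is identifiable at $\eta_0$ and has nonsingular information there.

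These assumptions keep $\Sigma_i^{-1}$ and its derivatives bounded, and they ask for regularity only of the ordinary $t$ regression. If every $n_i=1$, the parameters $\rho_1,\rho_2$ are omitted.

Let $(\hat\eta,\hat b)$ be the maximum likelihood estimator and $\tilde\eta$ the estimator under $b=0$. The likelihood ratio statistic is
$$\Lambda_N=2\{\ell_N(\hat\eta,\hat b)-\ell_N(\tilde\eta,0)\}.$$
From now on, $\nu$ and $\tau_i$ denote true values, and $\alpha=\nu/2$.

### 3.1 The Limit Distribution

Suppose $\nu<2$, and put $\pi_n=\mathbb E(\tau_i^\nu;n_i=n)/\mathbb E\tau_i^\nu$. Let $(w_j,n_j,z_j)$, with $w_1>w_2>\cdots$, be a Poisson process with intensity
$$\mu(dw,n,dz)=\alpha w^{-\alpha-1}dw\;\pi_n\;\mathrm N(0,I_{np})(dz).$$
Set $x_j=\sqrt{w_j}\,z_j$, and write $x^\circ$ for the first $p$ coordinates of $x$. Define
$$S=\sum_jx_j^\circ,\qquad G(r)=\sum_jg(r|x_j|),\qquad L(h)=h^\top S-G(|h|).\tag{3}$$
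These series converge because $\sum_jw_j<\infty$. The function $G$ is strictly convex, with $G'(0)=0$ and $G'(\infty)=\sum_j|x_j|>|S|$ almost surely. Hence $L$ has a unique maximizer $\hat h$. Put $\Lambda=2L(\hat h)$.

**Theorem 1.** *Assume A1 and A2.*

*(a) If $\nu>2$, then $\sqrt N\,\hat b$ is asymptotically normal and $\Lambda_N\Rightarrow\chi^2_p$.*

*(b) If $\nu=2$ and $c_N^2=(\mathbb E\tau_i^2)N\log N$, then $c_N\hat b\Rightarrow\mathrm N(0,I_p)$ and $\Lambda_N\Rightarrow\chi^2_p$.*

*(c) If $\nu<2$ and $c_N^\nu=N\alpha^\alpha\,\mathbb E\tau_i^\nu/\Gamma(1+\alpha)$, then $(c_N\hat b,\Lambda_N)\Rightarrow(\hat h,\Lambda)$.*

*In (b) and (c), $\sqrt N(\hat\eta-\tilde\eta)\to0$ in probability.*

The law of $\Lambda$ depends only on $p$, $\nu$ and $(\pi_n)$. The rate in (c) cannot be improved. Indeed $\mathbb Ee^{L(h)}=1$ by Appendix C.1, so the alternatives $b=h/c_N$ are contiguous to the null.

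### 3.2 Tail of the Limit Distribution

Let $\mathbf e$ denote the first unit vector in any dimension. With $x=w\mathbf e+\sqrt w\,z$, define the finite positive constants
$$D=\int\{|x|g'(|x|)-g(|x|)\}\,d\mu,\qquad\mathcal I=\int|x|^2g''(|x|)\,d\mu.$$
Let $m$ be the smallest $n$ with $\pi_n>0$. The following three cases cover all $p\ge2$ and $\nu<2$.

**Theorem 2.** *Let $\nu<2$ and $y\to\infty$.*

*(a) If $p=2$ and $\nu>1$, then*
$$P(\Lambda>2y)\sim\frac{\Gamma(1-\nu/2)^{1/\nu}\,\Gamma(1-1/\nu)\,\sqrt{\mathcal I}}{\sqrt\pi\,\nu D}\Big(\frac yD\Big)^{1/\nu-1/2}e^{-y}.$$

*(b) If $p=2$ and $\nu=1$, then*
$$P(\Lambda>2y)\sim\frac{\sqrt{\mathcal I}}3\Big(\sum_n\frac{\pi_n}n\Big)\Big(\frac yD\Big)^{3/2}e^{-y}.$$

*(c) If $\nu<p-1$, then for a constant $C_*\in(0,\infty)$,*
$$P(\Lambda>2y)\sim C_*e^{-\kappa y},\qquad\kappa=\frac{2\nu+(m-1)p}{\nu+mp-1}<1.$$

In every case, $P(\Lambda>x)/P(\chi^2_p>x)\to\infty$. Together with Theorem 1, this shows that **Wilks' theorem holds at symmetry if and only if $\nu\ge2$.**

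In case (c), a test of small nominal level $\epsilon$ has asymptotic size of order $\epsilon^\kappa$, up to a logarithmic factor. The proof shows that this excess comes from one very large residual, belonging to a subject with the fewest visits. The distortion can also be complete at a fixed level.

**Proposition 3.** *Suppose every $n_i=1$. Then $\Lambda\to\infty$ in probability as $\nu\downarrow0$. Thus the asymptotic size of the chi-square test tends to one at every nominal level.*

### 3.3 Calibration by Sign Flips

Replacing a residual matrix by its negative changes the sign of $U_i$ and preserves $R_i$. For fixed $\eta$ and fixed $R_i$, the maximum of (2) increases with $|S_N|$. This suggests calibrating $|S_N|$ by sign changes.

Let $s_i$ be the score for $\mathrm{vec}\,\beta$ in the symmetric model. Evaluating everything at $\tilde\eta$, put
$$\mathcal F=\Big(\sum_i\partial_\beta U_i\Big)\Big(\sum_i\partial_\beta s_i\Big)^{-1},\qquad U_i^*=U_i-\mathcal Fs_i.$$
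Set $\varepsilon_{i0}=1$, and draw independent fair signs $\varepsilon_{il}$ for $l=1,\dots,N_f$, where $N_f$ is fixed. Define
$$\mathcal T_l=\Big|\sum_i\varepsilon_{il}U_i^*\Big|,\qquad\hat P=\frac{\#\{0\le l\le N_f:\mathcal T_l\ge\mathcal T_0\}}{N_f+1}.$$

**Proposition 4.** *Under A1 and A2, for every $\nu>0$, $(N_f+1)\hat P$ is asymptotically uniform on $\{1,\dots,N_f+1\}$.*

The test needs one fit of the symmetric model and no Bessel function.

## 4 Application: Periodontal Disease EHR Data

We use only the published estimates of Liu et al. (2025), for which $p=2$, $N=24{,}416$ and $\hat\nu=1.069$. Their simulations take $\nu=5$, where Theorem 1(a) applies. Their data fall under Theorem 2(a), close to the transition at $\nu=1$.

At the fitted $\nu$, the null rate for the skewness is $N^{0.935}$. The tail of $\Lambda$ has the order of a chi-square tail with $1+2/\nu\approx2.87$ degrees of freedom, instead of $2$. A third biomarker at the same $\nu$ would give $\kappa\approx0.70$ if $m=1$, and $\kappa\approx0.85$ if $m=2$.

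The reported skewness is several hundred times $N^{-1/\hat\nu}$ after standardization. Our results therefore give no reason to doubt, within the model, that it is nonzero.

## 5 Conclusion

The likelihood ratio test of symmetry in the REGMVST model has two transitions. The chi-square limit is lost below $\nu=2$, and its exponential rate is lost when also $\nu<p-1$. Sign flips restore the level for every $\nu$.

Our results concern the exact maximizer of the likelihood. Theorem 2 describes the far tail of the limit, and does not quantify the error at a given level and sample size. We have not treated a fixed nonzero skewness.

## Appendix A. Properties of $g_k$

The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 5.** *Uniformly for $k$ in compact subsets of $(1/2,\infty)$:*

*(a) $g_k$ is strictly convex, $g_k(0)=g_k'(0)=0$, and $g_k''(0)=1/(2k-1)$.*

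*(b) $0\le1-g_k'(s)\le C/(1+s)$, $\;g_k''(s)\le C/(1+s)^2$, and $|\partial_kg_k(s)|\le C\log(2+s)$.*

*(c) $J_k(s)\asymp(1+s)^k$, and $J_k(s)/s^k$ decreases to $j_k=2^k\Gamma(k+1)/\Gamma(2k+1)$.*

*(d) $(1+s)g_k(s)/s^2$ extends to a positive continuous function of $(k,s)$ for $s\in[0,\infty]$.*

*Proof.* The integrand defining $J_k$ is log-concave in $(s,t)$, so $J_k$ is log-concave by Prékopa's theorem. Thus $g_k$ is convex. It is strictly convex because it is analytic on $(0,\infty)$ and not affine.

Since $2k-2>-1$, we may differentiate twice under the integral, including at $s=0$. This gives
$$J_k(0)=J_k'(0)=1,\qquad J_k''(0)=\frac{2k-2}{2k-1},\qquad|J_k^{(l)}(s)|\le C(1+s)^{k-l}\quad(l\le2).$$
Part (c) and the bound $|\partial_kJ_k|\le C(1+s)^k\log(2+s)$ are read directly from the integral. Parts (a) and (b) follow. Part (d) follows from (a) at $s=0$ and from (c) at $s=\infty$. ∎

## Appendix B. Proof of Theorem 1

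**Consistency.** The densities are continuous in the parameters and uniformly bounded, and the true log-density is integrable. A density with $b\ne0$ decays exponentially along some ray, by (2) and Lemma 5(c), so it is not a $t$ density. Hence $(\eta_0,0)$ is identified. Wald's theorem (van der Vaart, 1998, Theorem 5.14) makes both estimators consistent.

**The case $\nu>2$.** The model for $(Y_i,W_i)$ has continuous Fisher information near the truth, so it is differentiable in quadratic mean. Its marginal inherits this property (Le Cam and Yang, 1988). By (2) and Lemma 5(b), the log-density is locally Lipschitz with the square-integrable constant $C(1+\|E_i\|)$.

The score for $b$ is $U_i$, which is linear in $E_i$. The scores for $\eta$ are $O(\log(2+\|E_i\|))$. Together with A2, this makes the full information nonsingular. Theorems 5.39 and 16.7 of van der Vaart (1998) give (a).

Assume now that $\nu\le2$, so that $\sqrt N/c_N\to0$.

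**Step 1: the limit at $\eta_0$.** Rotate the rows of $\mathbf Z_i$ so that $\Sigma_i^{-1/2}\mathbf 1/\tau_i$ becomes the first axis. With $w_i=\tau_i^2W_i$, we obtain
$$U_i=\sqrt{w_i}\,z_i^\circ,\qquad R_i^2=\nu\tau_i^2+w_i|z_i|^2,\qquad z_i\sim\mathrm N(0,I_{n_ip}).$$
Also $P(W_i>w)\sim\alpha^\alpha w^{-\alpha}/\Gamma(1+\alpha)$.

Let $\nu<2$. The points $(w_i/c_N^2,n_i,z_i)$ converge to the Poisson process with intensity $\mu$. Consider the subjects with $w_i\le\delta c_N^2$. The variance of their contribution to $S_N/c_N$ is $O(\delta^{1-\alpha})+o(1)$. Since $g(s)\le Cs^2$, the same bound holds for the mean of their contribution to $G_N(\eta_0,r/c_N)$. Letting $\delta\to0$ gives
$$h^\top S_N(\eta_0)/c_N-G_N(\eta_0,|h|/c_N)\Rightarrow L(h)\tag{4}$$
in finite-dimensional distributions, with the two terms converging jointly.

Let $\nu=2$. The weak law for variables with tails asymptotic to $C/x$ shows that $c_N^{-2}\sum w_i$ and $c_N^{-2}\sum R_i^2/(n_ip)$ tend to one in probability. Moreover $\max_iR_i=o_P(c_N)$, and $g(s)\sim s^2/(2n_ip)$ at zero. So (4) holds with $L(h)=h^\top\mathcal N-|h|^2/2$, where $\mathcal N$ is standard normal.

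We use the following convexity lemma (Davis et al., 1992, Lemma 2.2). Suppose random concave functions converge in finite-dimensional distributions to a finite concave function with a unique maximizer. Then their maximizers and maxima converge jointly.

**Step 2: estimated nuisance parameters.** Let $\eta_N\to\eta_0$ in probability. Write $S_N=S_N^0-\Delta_N$, where
$$S_N^0(\eta)=\Psi^{-1/2}\sum_iE_i^\top\Sigma_i(\rho)^{-1}\mathbf 1,\qquad|\Delta_N(\eta)|\le CN|\eta-\eta_0|.$$
Given the weights and designs, the last sum is a centered Gaussian field in $\rho\in\mathbb R^2$. Its derivatives up to order three have variance at most $C\sum W_i=O_P(c_N^2)$. By Sobolev's inequality, its Lipschitz constant near $\rho_0$ is $O_P(c_N)$.

Next, $|R_i(\eta)/R_i(\eta_0)-1|\le C|\eta-\eta_0|$ for all $i$. With Lemma 5(d), we conclude that, uniformly in $r$,
$$S_N^0(\eta_N)=S_N(\eta_0)+o_P(c_N),\qquad G_N(\eta_N,r)=\{1+o_P(1)\}G_N(\eta_0,r).\tag{5}$$

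**Step 3: the rate of $\hat\eta$.** Put $d=\sqrt N(\hat\eta-\eta_0)$ and $\hat G=G_N(\hat\eta,|\hat b|)$. For $r\le\delta$, Lemma 5(d) gives
$$G_N(\eta_0,r)\ge cr^2\sum_i\min(R_i^2,\delta^{-2}).$$
Since $\mathbb ER_i^2=\infty$ and $\hat b\to0$, it follows that $N|\hat b|^2\le o_P(1)\hat G$. Hence
$$|\hat b^\top\Delta_N(\hat\eta)|\le C|d|\sqrt N|\hat b|\le o_P(1)(|d|^2+\hat G).$$

The first three derivatives of the $t$ log-density are $O(\log(2+\|E_i\|))$, so $\ell_N(\cdot,0)$ has its usual quadratic expansion. The inequality $\ell_N(\hat\eta,\hat b)\ge\ell_N(\eta_0,0)$ then gives
$$\{c-o_P(1)\}|d|^2\le O_P(|d|)+\sup_h\Big[h^\top S_N^0(\hat\eta)/c_N-\{1-o_P(1)\}G_N(\eta_0,|h|/c_N)\Big].$$
The supremum is $O_P(1)$ by (4), (5) and the convexity lemma. Thus $d=O_P(1)$. The quadratic expansion also makes $\tilde\eta$ root-$N$ consistent.

**Step 4: conclusion.** At both estimators, $\Delta_N=O_P(\sqrt N)=o_P(c_N)$. Therefore (2), evaluated at $b=h/c_N$ and at either $\hat\eta$ or $\tilde\eta$, converges jointly to the same $L$.

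The quantity $\Lambda_N/2$ is at least the maximum of (2) at $\tilde\eta$, and at most its maximum at $\hat\eta$. The convexity lemma gives (b) and (c). These two maxima differ by $o_P(1)$, so $\ell_N(\hat\eta,0)\ge\ell_N(\tilde\eta,0)-o_P(1)$. The quadratic expansion now yields $\sqrt N(\hat\eta-\tilde\eta)\to0$. ∎

## Appendix C. Proof of Theorem 2

Put $q=(p-1)/2$, so that $\nu<p-1$ means $\alpha<q$.

### C.1 Change of Measure

Let $P_h$ be the law under which $x_j=w_j(h,0)+\sqrt{w_j}z_j$. Call the unordered pairs $(n_j,x_j)$ observed. The function $L$ depends only on these pairs, because $S$ is the limit in probability of $\sum x_j^\circ1\{|x_j|>\delta\}$ as $\delta\to0$.

Given all $(w_j,n_j)$, the Gaussian shift formula gives $dP_h/dP_0=\exp(h^\top S-|h|^2\sum w_j/2)$. Under $P_0$, given the observed pairs, the $w_j$ are independent with laws $|x_j|^2/(2\gamma)$. By (1),
$$dP_h/dP_0=e^{L(h)}\quad\text{on the observed pairs.}\tag{6}$$

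Let $\Pi_T$ consist of the points arriving by time $T$ in a Poisson process with intensity $dT\times\mu$. To each point attach $x=w\mathbf e+\sqrt w\,z$. For any such configuration, define $S,G,L$ by (3), and put
$$L^*=\max L,\qquad M=L(\mathbf e),\qquad\zeta=L^*-M,\qquad v=\mathrm{vol}\{h:L(h)>L^*-1\},$$
$$\varphi(r)=r|S|-G(r),\qquad B=\mathbf e^\top S-G'(1),\qquad Q=\sum_j\min(|x_j|^2,1),\qquad V=\sum_jw_j.$$
A subscript $T$ refers to $\Pi_T$. Multiplying the weights by $r^2$ shows that
$$L(r\,\cdot)\text{ under }P_{r\mathbf e}\text{ has the law of }L_T,\qquad T=r^\nu.\tag{7}$$

We record the properties of these processes that we need. From $|x|\le(|x|^2+w^2)/(2w)$,
$$0\le|x|-\mathbf e^\top x\le|z|^2/2.\tag{8}$$
By (8) and Lemma 5, $M_T$ is a Lévy process with finite variance. Likewise, $B_T$ and $Q_T$ are Lévy processes with exponential moments near zero. Lemma 5(b) gives $G''(r)\le CQ$ for $r\ge1/2$. By the uniform law of large numbers, $G_T''(r)/T$ converges uniformly on $[1/2,2]$ to a continuous function, equal to $\mathcal I$ at $r=1$.

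By (6) and (7), $\mathbb Ee^{L_1(r\mathbf e)-M_1}=1$ for all $r$. Near $r=1$, the exponent is bounded in absolute value by $|r-1|(|B_1|+CQ_1)$. We may therefore differentiate twice at $r=1$, obtaining
$$\mathbb EB_T=0,\qquad\mathbb EB_T^2=\mathcal IT,\qquad\text{and hence}\qquad\mathbb EM_T=DT.$$
Also, (6), (7) and Jensen's inequality give
$$\mathbb Ee^{-\theta M_T}=e^{-c_\theta T},\qquad c_\theta>0\text{ for }0<\theta<1.\tag{9}$$

Let $\mathcal U(ds)=\int_0^\infty P(M_T\in ds)\,dT$. The process $M_T$ is nonlattice with positive mean. By the renewal theorem (Bertoin, 1996, Section I.4), $\mathcal U$ has bounded mass on unit intervals, and $\mathcal U(u+ds)\to ds/D$ vaguely as $u\to\infty$.

Put $\psi(s)=e^{-s}1\{s>-1\}$ and $\Omega(u)=\int_0^\infty\psi(M_T-u)\,dT$. Then $\sup_u\mathbb E\Omega(u)<\infty$, and the Markov property gives
$$\sup_u\mathbb E\,\Omega(u)^j\le j!\,\{\sup_u\mathbb E\Omega(u)\}^j<\infty.\tag{10}$$

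### C.2 An Exact Formula

Insert $1=v^{-1}\int1\{L(h)>L^*-1\}\,dh$ into $P_0(L^*>y)$, and apply (6). Then use rotation invariance and (7), noting that volumes scale by $|h|^p$. If $\sigma$ is the area of the unit sphere in $\mathbb R^p$, we obtain
$$e^yP(\Lambda>2y)=\frac\sigma\nu\int_0^\infty\mathbb EH_y(\Pi_T)\,\frac{dT}T,\qquad H_y=\frac{e^{y-M}}v\,1\{\zeta<1,\;M+\zeta>y\}.\tag{11}$$

We claim that
$$H_y\le C\,\psi(M-y)\,(1+Q)^{1/2}(1+|S|)^q.\tag{12}$$
Suppose $\zeta<1$, and let $\hat r$ maximize $\varphi$. There are two cases.

- If $\hat r\ge1/2$, the bound $G''\le CQ$ gives $\varphi\ge L^*-3/4$ on $[\hat r,\hat r+c(1+Q)^{-1/2}]$.
- If $\hat r<1/2$, concavity and $\varphi(1)\ge M>L^*-1$ give $\varphi\ge L^*-3/4$ on $[1/2,3/4]$.

For each such $r$, the cap $\{|h|=r:\ r|S|-h^\top S<1/4\}$ lies in the set defining $v$. Its area is at least $cr^{2q}(1+r|S|)^{-q}\ge c(1+|S|)^{-q}$. Integrating over $r$ proves (12).

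### C.3 Isolating the Largest Weight

Let $T_w$ be the arrival time of the first weight exceeding $w$. It is exponential with mean $w^\alpha$.

First consider the event $T<T_1$. We have
$$\mathbb E[(1+Q_T)(1+|S_T|)^{2q};T<T_1]\le Ce^{-cT},\qquad P(M_T>y-1)\le C(T+T^2)/y^2.$$
By (12) and the Cauchy–Schwarz inequality, this event contributes $O(1/y)$ to (11).

On its complement, apply the Mecke formula (Last and Penrose, 2017, Theorem 4.1) to the point $\xi=(w,n,z)$ of largest weight. This gives
$$e^yP(\Lambda>2y)=o(1)+\frac\sigma2\sum_n\pi_n\int_1^\infty w^{q-\alpha-1}F_n(y,w)\,dw,\tag{13}$$
where
$$F_n(y,w)=\mathbb E\int_0^\infty\mathcal H_T\,dT,\qquad\mathcal H_T=w^{-q}H_y(\Pi_T\cup\{\xi\})\,1\{T<T_w\}.$$
Here $z$ is standard normal and independent of the process. Below, $S,\varphi,M,\zeta,v$ without a subscript $T$ refer to $\Pi_T\cup\{\xi\}$.

For $w\ge1$, we have $c(1+|z|)^{-2}\le(1+|x|)/w\le C(1+|z|)$. By (8) and Lemma 5(c), the point $\xi$ adds $k_n\log w+\epsilon_\xi$ to $M_T$, where
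$$|\epsilon_\xi|\le|z|^2/2+C\log(2+|z|).$$
Put $u=y-k_n\log w$. Then (12) gives
$$\mathcal H_T\le C\,\Xi\,(1+Q_T)^{1/2}\,\psi(M_T+\epsilon_\xi-u),\qquad\Xi=\sup_{T<T_w}\Big(\frac{1+|x|+|S_T|}w\Big)^q.$$
All moments of $\Xi$ are bounded uniformly in $w\ge1$. Indeed, the law of $V_{T_w-}/w$ is free of $w$ and has all moments. Given the weights, $S_T-V_T\mathbf e$ is a Brownian motion evaluated at time $V_T$.

We deduce three bounds, valid for $w\ge1$ and $y\ge2$:
$$\|\mathcal H_T\|_s\le Ce^{\theta u-cT}\qquad(s\ge1,\ 0<\theta<1/s),\tag{14}$$
$$\Big\|\int_0^\infty\mathcal H_T\,dT\Big\|_2\le C(1+|u|)^{1/2},\tag{15}$$
$$F_n(y,w)\le C(1+|u|)^{1/2}\,w^\alpha/y.\tag{16}$$

For (14), use $\psi(t)\le e^{1-\theta t}$, (9) and Hölder's inequality. The factor involving $\epsilon_\xi$ is integrable because $\theta s<1$.

For (15), split the integral at $T=C(1+|u|)$, with $C$ large. Bound the later part by (14). Bound the earlier part by (10), the monotonicity of $Q_T$, and Hölder's inequality.

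For (16), note that the integral vanishes unless
$$k_n\log w+\epsilon_\xi+\sup_{T<T_w}M_T>y-1.$$
By Doob's inequality at the stopping time $T_w$, the left side has $L^2$ norm at most $Cw^\alpha$. The event thus has probability at most $Cw^{2\alpha}/y^2$. Now apply the Cauchy–Schwarz inequality and (15).

### C.4 The Case $\nu<p-1$

Put $\theta_n=(q-\alpha)/k_n\in(0,1)$. Changing variables from $w$ to $u$, the integral in (13) becomes
$$\frac{e^{\theta_ny}}{k_n}\int_{-\infty}^ye^{-\theta_nu}F_n\big(y,e^{(y-u)/k_n}\big)\,du.\tag{17}$$
Take $\theta\in(\theta_n,1)$. By (14) and (15), $F_n\le C\min\{e^{\theta u},(1+|u|)^{1/2}\}$, which gives an integrable majorant.

Fix $u$ and $T$, and let $y\to\infty$, so that $w\to\infty$. Split $z=(z_1,z'',z')$, with $z''\in\mathbb R^{p-1}$. Expanding the norms, almost surely
$$|S|-\mathbf e^\top S\to|z''|^2/2,\qquad|S|-|x|\to\mathbf e^\top S_T-|z'|^2/2.$$
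By Lemma 5(c), $\varphi(r)-k_n\log w$ converges for $r>0$ to
$$\varphi_\infty(r)=r\big(\mathbf e^\top S_T-|z'|^2/2\big)+\log(j_{k_n}r^{k_n})-G_T(r).$$
This function is strictly concave and tends to $-\infty$ at both ends of $(0,\infty)$. Write $\varphi^*$ for its maximum. Then
$$\zeta\to\zeta_\infty=|z''|^2/2+\varphi^*-\varphi_\infty(1),\qquad M+\zeta-y\to\varphi^*-u.$$
Computing the areas of the caps as in C.2 also gives
$$w^qv\to c_p\int_0^\infty\big\{2r\,(1+\varphi_\infty(r)-\varphi^*)_+\big\}^q\,dr\in(0,\infty),$$
where $c_p$ is the volume of the unit ball in $\mathbb R^{p-1}$.

We have $P(\zeta_\infty=1)=0$, and $P(\varphi^*=u)=0$ for almost every $u$. Hence $\mathcal H_T$ converges almost surely for almost every $(u,T)$. Bound (14) with $s>1$ gives uniform integrability and domination in $T$. So the integral in (17) has a finite limit.

This limit is positive provided that $P(\zeta_\infty<1)>0$ for all large $T$. As $T\to\infty$, we have $\varphi_\infty'(1)=B_T+O_P(1)$ and $-\varphi_\infty''(r)/T\to\mathcal I$ as $r\to1$. Therefore $2\zeta_\infty\Rightarrow\chi_p^2$, and positivity follows.

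The largest $\theta_n$ is $\theta_m$, and $1-\theta_m=\kappa$. This proves (c).

### C.5 The Case $p=2$, $\nu\ge1$

**Lemma 6.** *Let $p=2$. Suppose $u\to\infty$ while $w^\alpha/u$ stays bounded away from zero. With $t=u/D$,*
$$F_n(y,w)=\frac{\sqrt{\mathcal It}}{2\pi D}\Big\{\mathbb E\big[(1+V_t/w)^{1/2};\,t<T_w\big]+o(1)\Big\}.$$

*Proof.* Put $t_0=t-u^{2/3}$, and call $[t_0,t+u^{2/3}]$ the window.

*Outside the window.* The integrals of $\mathcal H_T$ and of $\psi(M_T+\epsilon_\xi-u)$ over the complement of the window are $o_P(1)$. For $T>Cu$ with $C$ large, this follows from (9) and (14). For $T\le Cu$, Kolmogorov's inequality gives $|M_T+\epsilon_\xi-DT|\le u^{3/5}$ throughout, with probability tending to one. On that event, $\psi$ vanishes before the window and is at most $e^{-cu^{2/3}}$ after it. Also, $T_w$ falls in the window with probability tending to zero.

*Inside the window.* Put $\bar V=w+V_{t_0}$, so that $\bar V/w=O_P(1)$. At time $t_0$,
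$$S=\bar V\mathbf e+\bar V^{1/2}\mathcal N,$$
where $\mathcal N$ is standard normal and independent of the weights. Across the window, $V_T$ changes by $o_P(w)$, $S_T-V_T\mathbf e$ by $o_P(\sqrt w)$, and $B_T$ by $o_P(\sqrt t)$. Hence, uniformly in the window and for $|r-1|\le t^{-1/3}$,
$$|S|=\bar V\{1+o_P(1)\},\qquad|S|-\mathbf e^\top S=\mathcal N_2^2/2+o_P(1),$$
$$\varphi'(1)=B_{t_0}+o_P(\sqrt t),\qquad-\varphi''(r)=\mathcal It\{1+o_P(1)\}.$$

Let $\vartheta$ be the angle from $S$. In the coordinates $(r,\vartheta)$, the set defining $v$ is asymptotically the ellipse $\mathcal It(r-\hat r)^2+\bar V\vartheta^2<2$. Thus, uniformly in the window,
$$\zeta=\zeta_0+o_P(1),\qquad\zeta_0=\frac{\mathcal N_2^2}2+\frac{B_{t_0}^2}{2\mathcal It},\qquad v=\frac{2\pi+o_P(1)}{\sqrt{\mathcal It\bar V}}.$$

*Renewal.* For $|\delta|<1$, define
$$A_\delta=(1+\delta)\Big(\frac{\bar V}w\Big)^{1/2}1\{t_0<T_w,\ \zeta_0<1+\delta\}\int_{t_0}^\infty e^{u-\epsilon_\xi-M_T}\,1\{M_T+\epsilon_\xi-u>-\zeta_0-\delta\}\,dT.$$
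For each $\delta>0$, with probability tending to one,
$$A_{-\delta}-\delta\le\frac{2\pi}{\sqrt{\mathcal It}}\int_0^\infty\mathcal H_T\,dT\le A_\delta+\delta.$$
All three terms are bounded in $L^2$, by (10) and (15). The inequalities therefore pass to expectations, up to $o(1)$.

Condition on $z$ and $\Pi_{t_0}$. Since $u-\epsilon_\xi-M_{t_0}\to\infty$ in probability, the renewal theorem applies. The conditional mean of the integral in $A_\delta$ is $e^{\zeta_0+\delta}/D+o_P(1)$, uniformly over bounded $\zeta_0$.

Finally, $B_{t_0}/\sqrt{\mathcal It}$ is asymptotically standard normal, and asymptotically independent of $(\mathcal N,\bar V/w,1\{t_0<T_w\})$. To see this, split $\Pi_{t_0}$ at weight $\sqrt w$ into two independent groups.

- The centered contribution of the larger weights to $B_{t_0}$ has variance $o(t)$.
- The smaller weights contribute $O_P(tw^{(1-\alpha)/2})=o_P(w)$ to $\bar V$, and hence $o_P(1)$ to $\mathcal N$. They do not affect $T_w$.

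So $\zeta_0$ is asymptotically standard exponential and independent of the other factors in $A_\delta$. In particular, $\mathbb E[e^{\zeta_0};\zeta_0<1+\delta]\to1+\delta$. Replacing $t_0$ by $t$ in the remaining expectation changes it by $o(1)$. Letting $\delta\to0$ proves the lemma. ∎

*Proof of (a).* Here $\sigma/2=\pi$ and $q=1/2<\alpha$. Substitute $w=\omega(y/D)^{1/\alpha}$ in (13). By (14)–(16),
$$F_n\le Cy^{1/2}\min(1,\omega^\alpha),$$
which is integrable against $\omega^{-1/2-\alpha}d\omega$. Lemma 6, scaling and dominated convergence give
$$e^yP(\Lambda>2y)\sim\frac{\sqrt{\mathcal I}}{2D}\Big(\frac yD\Big)^{1/\nu-1/2}\int_0^\infty\omega^{-1-\alpha}\,\mathbb E\big[(\omega+V_1)^{1/2};\,1<T_\omega\big]\,d\omega.$$
By the Mecke formula, the last integral is $\mathbb EV_1^{1/2}/\alpha$. Since $\mathbb Ee^{-sV_1}=e^{-\Gamma(1-\alpha)s^\alpha}$, we have
$$\mathbb EV_1^{1/2}=\Gamma(1-\alpha)^{1/\nu}\,\Gamma(1-1/\nu)/\sqrt\pi.$$
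This proves (a).

*Proof of (b).* Now $q=\alpha$ and $k_n=n$, so the integral in (13) equals $n^{-1}\int_{-\infty}^yF_n\,du$. By (14), the range $u<0$ contributes $O(1)$.

For $u=sy$ with $0<s<1$, we have $w^\alpha/u\to\infty$. Lemma 6 then gives
$$F_n\sim\frac{\sqrt{\mathcal Isy/D}}{2\pi D},$$
and (15) supplies domination. Integrating over $s$ proves (b). ∎

## Appendix D. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Write $w_j=\Gamma_j^{-2/\nu}$, where $\Gamma_j$ are the arrival times of a unit Poisson process. By dominated convergence,
$$\varrho=\sum_{j\ge2}|x_j|/|x_1|\to0\quad\text{almost surely as }\nu\downarrow0.$$
Fix $A>1$ and take $h=Ax_1/|x_1|^2$. Since $x_j^\circ=x_j$ and $g(s)\le s$,
$$L(h)\ge\log J_k(A)-2A\varrho\ge\log j_k+k\log A-2A\varrho.$$
As $\nu\downarrow0$, we have $k\to(p-1)/2>0$. The result follows because $A$ is arbitrary. ∎

*Proof of Proposition 4.* The matrix $\mathcal F$ converges in probability to a finite $\mathcal F_0$, and $\tilde\eta$ is root-$N$ consistent. It suffices to show that the normalized vector $(\mathcal T_l)$ has an exchangeable limit without ties.

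Let $\nu\le2$. The scores $s_i$ and their derivatives are bounded, and $s_i(\eta_0)$ is centered. Hence $\sum_i\varepsilon_{il}s_i(\tilde\eta)=O_P(\sqrt N)$. Step 2 of Appendix B is unchanged by inserting signs, so
$$\sum_i\varepsilon_{il}U_i^*=\sum_i\varepsilon_{il}U_i(\eta_0)+o_P(c_N).$$
For $\nu=2$, these sums divided by $c_N$ converge to independent standard normal vectors.

For $\nu<2$, Step 1 gives the joint limit $S^{(l)}=\sum_j\varepsilon_{jl}x_j^\circ$. It is exchangeable because each $x_j$ is symmetric. Given the weights and signs, $S^{(l)}+S^{(l')}$ and $S^{(l)}-S^{(l')}$ are independent nondegenerate normal vectors for $l\ne l'$. Their inner product is $|S^{(l)}|^2-|S^{(l')}|^2$, which is therefore nonzero almost surely.

Let $\nu>2$. The derivative in $\eta$ of $\varepsilon_{il}(U_i-\mathcal F_0s_i)$ has mean zero at $\eta_0$. For $l\ge1$, this is due to the independent sign. For $l=0$, it follows from the choice of $\mathcal F_0$ in the $\beta$ coordinates, and from oddness in $E_i$ in the others. By Taylor expansion and the central limit theorem, the sums divided by $\sqrt N$ converge to i.i.d. normal vectors. These are nondegenerate because $U_i$ is linear in $E_i$ while $s_i$ is bounded. ∎
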